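\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\llbracket #1\rrbracket}

\title{A Tur\'an Problem on which Flag Algebras with Symmetrization\\ Converge No Faster than Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flag algebras bound the Tur\'an density of a 3-uniform hypergraph $F$ by a semidefinite program built from the $F$-free hypergraphs on $n$ vertices. Once $n$ is at least the order of $F$, an averaging argument shows that the error is at most $3/n$. In practice the error is far smaller, and it can be reduced further by constraints that only extremal hypergraphs have to satisfy.

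We show that in the worst case none of this improves the rate. We construct a single, very large, 3-uniform hypergraph $F$ for which the error is $\Theta(1/n)$. This remains true after adding all regularity constraints coming from Zykov's symmetrization, and all inductive constraints saying that the density does not increase when vertices are selected or reweighted according to their adjacencies to a set of roots. For this $F$, reaching precision $\eps$ takes a program with $2^{\Theta(\eps^{-3})}$ coefficient constraints, however it is solved.
\end{abstract}

\section{Introduction}

Razborov's flag algebras~\cite{Raz} are the source of many of the best known upper bounds on Tur\'an densities of $3$-uniform hypergraphs, or \emph{$3$-graphs}. One chooses an order $n$ and solves a semidefinite program with one coefficient constraint for each admissible $n$-vertex $3$-graph. Every step in $n$ is expensive. Lidick\'y and Volec~\cite{LV} recently used cutting planes to reach $n=7$ for many problems, with millions of constraints; see also~\cite{JPILY}. They suggest regularity constraints as a way to improve their bounds further.

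It is natural to ask what a larger $n$ is guaranteed to achieve. The bounds converge to the true value~\cite{LS}, and sampling gives an error of $O(1/n)$; see~\cite{LC} for a general framework. This estimate makes almost no use of the squares. For polynomial optimization on a sphere of fixed dimension, squares do improve the rate to $O(1/n^2)$~\cite{FF}.

Several limitations are known. Hatami and Norine~\cite{HN} found valid inequalities between graph densities that are not sums of squares, and Blekherman, Raymond, Singh and Thomas~\cite{BRST} found simple ones. Potechin~\cite{Pot} showed that sums of squares of degree $d$ have error $\Omega(1/d^2)$ for the minimum density of triangles, at an edge density that depends on $d$. For Tur\'an problems, the undecidability theorem of Li and Liu~\cite{LL} implies that for some $3$-graph no finite order is exact. These results give no rate for a fixed Tur\'an problem. Moreover, the method has more to offer than squares. Razborov~\cite{RazT} solved the triangle problem by also using the fact that an extremal object cannot be improved by a small change.

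In this paper, we determine the worst-case rate for Tur\'an densities of $3$-graphs, both with and without the constraints saying that the vertex weights are optimal. In both cases it is the rate of averaging.

We state the results in Section~\ref{sec:results} and define the programs in Section~\ref{sec:fa}. Section~\ref{sec:matrix} describes an unsolvable matrix equation that looks solvable to sums of squares. In Section~\ref{sec:con} we turn it into a Tur\'an problem, and Section~\ref{sec:proof} completes the proof.

\section{Results on $3$-graphs}\label{sec:results}

Let $\mathrm{ex}(n,F)$ be the largest number of edges of an $F$-free $3$-graph on $n$ vertices, and let $\pi(F)=\lim \mathrm{ex}(n,F)/\binom n3$. A $3$-graph is \emph{$F$-hom-free} if $F$ has no homomorphism to it. We compare three upper bounds on $\pi(F)$.
\begin{center}
\begin{tabular}{|l||l|}
\hline
$\av_n(F)$ & the largest edge density of an $F$-hom-free $3$-graph on $n$ vertices\\
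$\fa_n(F)$ & the optimum of the flag algebra program of order $n$\\
$\fa_n^+(F)$ & the same with all regularity and inductive constraints of Section~\ref{sec:programs}\\
\hline
\end{tabular}
\end{center}
The following is folklore.

\begin{proposition}\label{prop:upper}
For every $3$-graph $F$ with at least one edge and every $n\ge v(F)$,
\[
\pi(F)\le \fa_n^+(F)\le \fa_n(F)\le \av_n(F)\le \pi(F)+\frac3n .
\]
\end{proposition}

Our main result is a matching lower bound.

\begin{theorem}\label{thm:main}
There exist a $3$-graph $F$ and $c>0$ such that for all sufficiently large $n$,
\[
\fa_n^+(F)\ge \pi(F)+\frac cn .
\]
\end{theorem}

Thus $\av_{Cn}(F)<\fa^+_n(F)$ for some constant $C$ and all large $n$. On this problem, squares, symmetrization and induction together save at most a constant factor in the order. Our $F$ has $\pi(F)>0$, so there are $2^{\Theta(n^3)}$ admissible $3$-graphs on $n$ vertices, and precision $\eps$ takes $2^{\Theta(\eps^{-3})}$ coefficient constraints. The theorem also applies to the cutting-plane method of~\cite{LV} with any choice and any number of cuts, since its linear programs relax the semidefinite program.

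\section{Flag algebra relaxations}\label{sec:fa}

\subsection{Weighted $3$-graphs}

For a $3$-graph $G$ with nonnegative vertex weights $p$, let
\[
L(G,p)=6\sum_{xyz\in G}p_xp_yp_z .
\]
This is the total weight of the ordered triples that form edges. The \emph{Lagrangian} $L(G)$ is the maximum of $L(G,p)$ over probability vectors $p$. We use three standard facts~\cite{FR,Kee}.
\begin{itemize}
\item $\pi(F)$ is the supremum of $L(G)$ over $F$-hom-free $G$, and similarly for families.
\item If $p$ is optimal and $p_x>0$, then the \emph{degree} $\sum_{(y,z):\,xyz\in G}p_yp_z$ of $x$ equals $L(G)$.
\item If $p$ is optimal with minimal support, then every pair in the support lies in an edge inside the support.
\end{itemize}

We also need an elementary identity. If $m=m_1+\dots+m_t$, then
\begin{multline}\label{eq:parts}
\frac{(t-1)(t-2)+\lambda}{t^2}\,m^3-6\sum_{i<j<k}m_im_jm_k-\lambda\sum_j m_j^3\\
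=\sum_j\Big(m_j-\frac mt\Big)^2\Big[\Big(3-\frac{4+2\lambda}{t}\Big)m-(2+\lambda)m_j\Big].
\end{multline}
If $0\le\lambda\le 1-6/t$, then each square bracket is a nonnegative combination of $m_1,\dots,m_t$.

\subsection{The programs}\label{sec:programs}

We use the usual notation for types $\sigma$, the algebras $\mathcal A^\sigma$ of $3$-graphs, and the averaging operator $\avg{\cdot}$; see~\cite{Raz} or~\cite[Section 3]{LV}. Let us recall how they are evaluated on a $3$-graph $G$ with a probability vector $p$.

A sequence of vertices of $G$, possibly with repetitions, induces a $3$-graph on its positions. Sampling the vertices independently from $p$ defines densities $\phi_{G,p}(H)$. Suppose that a sequence $\theta$ of \emph{roots} induces $\sigma$. Sampling only the unlabeled vertices then gives a value $f(\theta)$ for each $f\in\mathcal A^\sigma$. We put $f(\theta)=0$ if $\theta$ does not induce $\sigma$. We have
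\[
(fg)(\theta)=f(\theta)g(\theta)\qquad\text{and}\qquad \phi_{G,p}(\avg f)=\mathbb E_\theta f(\theta).
\]

Let $w$ be a nonnegative function on the $\sigma$-flags with one unlabeled vertex. Every vertex $x$ forms such a flag with the roots, and we give it the new weight $q_x=p_xw(\theta,x)$. There are $m_w,e_w\in\mathcal A^\sigma$, with one and three unlabeled vertices respectively, such that
\[
m_w(\theta)=\sum_xq_x\qquad\text{and}\qquad e_w(\theta)=L(G,q).
\]
We write $e$ for $e_w$ with $w\equiv1$, which is the edge density. For the one-vertex type, $d$ denotes the degree of the root.

The variable of the program of order $n$ is a probability distribution $y$ on the $F$-free $3$-graphs with $n$ vertices. It extends linearly to all combinations of $3$-graphs with at most $n$ vertices. We consider the following constraints, for all $\sigma$, $f$ and $w$ for which the products fit on $n$ vertices:
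\begin{align}
y\big(\avg{f^2}\big)&\ge0, \tag{S}\\
y\big(\avg{f\cdot(d-e)}\big)&=0, \tag{R}\\
y\big(\avg{f^2\cdot(e\,m_w^3-e_w)}\big)&\ge0. \tag{I}
\end{align}
The maximum of $y(e)$ subject to (S) is $\fa_n(F)$. The maximum subject to all three is $\fa_n^+(F)$.

The \emph{regularity constraints} (R) say that all vertices have the same degree. The \emph{inductive constraints} (I) say that reweighting by $w$ does not increase the density. For example, they say that the neighborhood of a pair is at most as dense as the whole $3$-graph. Both kinds go back to the differential and inductive arguments of~\cite{Raz}.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
If $G$ is $F$-hom-free and $p$ is optimal, then $\phi_{G,p}$ satisfies (S), (R) and (I). This gives the first inequality, and the second is trivial. Uniform weights give $\av_n(F)(n-1)(n-2)/n^2\le\pi(F)$, which implies the last one.

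Let $y$ satisfy (S). Let $\tau(J)$ be the probability that a random injection of $J$ into a $3$-graph drawn from $y$ preserves edges. Suppose that $v(J)<n$ and that $J'$ arises from $J$ by cloning a vertex. Take the other vertices of $J$ as roots, apply (S) to the indicator of containing $J$ minus $\tau(J)$, and sum over all types. This gives $\tau(J')\ge\tau(J)^2$. If $J$ is a homomorphic image of $F$, then repeated cloning produces a $3$-graph on $v(F)$ vertices that contains $F$. Hence $\tau(J)=0$, and $y$ is supported on $F$-hom-free $3$-graphs.
\end{proof}

\section{A matrix equation that squares cannot refute}\label{sec:matrix}

A matrix with more rows than columns has no right inverse. Principles of this kind are familiar candidates for hard statements in proof complexity~\cite{SC}. We use this one over $\mathbb F_2$, for a sparse expanding matrix. Let $\delta=10^{-5}$, and let $N$ be a large multiple of $9$.

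\begin{lemma}\label{lem:exp}
There are $6$-element sets $S_1,\dots,S_{24N}\subseteq[6N]$, covering every element exactly $24$ times, with the following property. For $I\subseteq[24N]$, let $\partial I$ be the symmetric difference of the sets $S_i$ with $i\in I$. Then $|\partial I|\ge|I|$ whenever $|I|\le\delta N$.
\end{lemma}

\begin{proof}
Split $[6N]$ into six blocks of size $N$. For each block, choose independently a uniformly random $24$-to-$1$ map from $[24N]$ to the block. Let $S_i$ consist of the six images of $i$.

Fix $I$ of size $k\le\delta N$ and reveal its $6k$ images one by one. Each repeats an earlier one with conditional probability at most $24k/(24N-k)\le 2k/N$. If $|\partial I|<k$, then there are at least $2k$ repetitions. So the probability of failure is at most
\[
\sum_{1\le k\le\delta N}\binom{24N}{k}2^{6k}\Big(\frac{2k}N\Big)^{2k}\le\sum_{k\ge1}3^{-k}<1. \qedhere
\]
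\end{proof}

Let $X=(X_{ji})$ be a $6N\times24N$ matrix with entries $\pm1$. In multiplicative notation, the equations for a right inverse are
\begin{equation}\label{eq:inverse}
\prod_{j\in S_i}X_{ji'}=\kappa_{ii'}\qquad(i,i'\in[24N]),
\end{equation}
where $\kappa_{ii'}=-1$ if $i=i'$ and $\kappa_{ii'}=1$ otherwise. A function of $X$ has \emph{degree at most $D$} if it is a linear combination of monomials that use at most $D$ entries from each column. The next lemma is the construction of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch}, applied to each column.

\begin{lemma}\label{lem:pe}
Let $3\le D\le\delta N/4$. There is a linear functional $\pE$ on the functions of $X$ such that $\pE1=1$, $\pE f^2\ge0$ for all $f$ of degree at most $D$, and $\pE\prod_{j\in S_i}X_{ji'}=\kappa_{ii'}$ for all $i,i'$.
\end{lemma}

\begin{proof}
Fix a column $i'$, and call $I$ small if $|I|\le2D$. For small $I$ and $I'$, Lemma~\ref{lem:exp} gives
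\begin{equation}\label{eq:small}
|I\triangle I'|\le|\partial I\triangle\partial I'|.
\end{equation}
In particular, $\partial$ is injective on small sets. Put $\ell_{i'}(T)=\prod_{i\in I}\kappa_{ii'}$ if $T=\partial I$ for a small $I$, and $\ell_{i'}(T)=0$ otherwise.

For sets of size at most $D$, write $T\sim T'$ if $\ell_{i'}(T\triangle T')\ne0$. By~\eqref{eq:small}, this is an equivalence relation, and inside a class
$\ell_{i'}(T\triangle T'')=\ell_{i'}(T\triangle T')\,\ell_{i'}(T'\triangle T'')$.
Thus the matrix $(\ell_{i'}(T\triangle T'))_{T,T'}$ is block diagonal with positive semidefinite blocks of rank one.

Define $\pE\prod_{i'}\prod_{j\in T_{i'}}X_{ji'}=\prod_{i'}\ell_{i'}(T_{i'})$. The matrix of the form $\pE f^2$ is the tensor product of the matrices above, so it is positive semidefinite.
\end{proof}

Consider a set of entries of $X$ with at most $D$ entries in each column. The indicator $1_\alpha$ of an assignment $\alpha$ to these entries is its own square. So the numbers $\pE1_\alpha$ form a probability distribution, which we call the \emph{local distribution}. Under it, every equation~\eqref{eq:inverse} that uses only these entries holds with probability one.

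\medskip
We store the sets $S_i$ in a regular graph $\Gamma$ with $60N+1$ vertices. They are $\mathsf c_i^{\pm}$ for $i\in[24N]$, $\mathsf b_j^\pm$ for $j\in[6N]$, and one more vertex $\infty$. The edges are obtained as follows.
\begin{itemize}
\item Join $\mathsf c_i^+$ to $\mathsf b_j^+$ and $\mathsf c_i^-$ to $\mathsf b_j^-$ whenever $j\in S_i$.
\item Partition the vertices $\mathsf c_i^\pm$ arbitrarily into cliques of size $27$.
\item Between the vertices $\mathsf b_j^+$ and the vertices $\mathsf b_j^-$, place an $8$-regular bipartite expander, with spectral gap bounded below independently of $N$~\cite{HLW}. Delete $16$ disjoint edges of it, and join their ends to $\infty$.
\end{itemize}
The graph $\Gamma$ is $32$-regular. A clique containing some $\mathsf b_j^\pm$ or $\infty$ has at most $26$ vertices. Finally, there is an absolute constant $\eps_1>0$ such that the adjacency matrix $A$ of $\Gamma$ satisfies
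\begin{equation}\label{eq:gap}
\xi^TA\xi\le(32-\eps_1)\|\xi\|^2\qquad\text{whenever }\textstyle\sum_x\xi_x=0 .
\end{equation}
To see this, let $\mathcal E=\sum_{xy\in\Gamma}(\xi_x-\xi_y)^2=32\|\xi\|^2-\xi^TA\xi$, and let $\bar\xi$ be the mean of $\xi$ on the expander. Each deleted edge was replaced by a path of length two, so the sum of $(\xi_x-\bar\xi)^2$ over the expander is $O(\mathcal E)$. Every other vertex has a neighbor in the expander, and degrees are bounded. Hence $\|\xi\|^2\le\sum_x(\xi_x-\bar\xi)^2=O(\mathcal E)$.

\section{Constructions}\label{sec:con}

We first define a class of $3$-graphs in which a sparse graph such as $\Gamma$, on $M$ vertices, changes the Lagrangian by a term of order $1/M$. The term is positive only if the largest eigenvalue of the sparse graph is close to $32$. The rules of the class exclude this, by a rank argument.

\subsection{A class that encodes the equation}

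Let $a$, $b$ and $s>2a+b$ be integers, to be chosen later. Among the labels $1,\dots,s-1$, declare $a$ to be red, $a$ blue, $b$ green, and the rest plain. A \emph{frame} of a $3$-graph $G$ assigns some of the labels to distinct vertices, each label at most once. Let $V$ be the set of unlabeled vertices. Storing data in the links of a bounded set of labeled vertices is a device also used in~\cite{LL}.

A pair in $V$ is \emph{red}, \emph{blue} or \emph{green} if it forms an edge with a vertex whose label has that color. A pair may have more than one color. We require the following.
\begin{itemize}
\item[(A1)] No pair is both red and blue, and no pair in $V$ forms an edge with a plain vertex.
\item[(A2)] $G[V]$ contains no complete $3$-graph on six vertices, and no edge whose three pairs are all red or all blue.
\item[(A3)] The graph of green pairs has maximum degree at most $32$.
\end{itemize}
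Put $\chi_{xy}=1$ for red pairs, $\chi_{xy}=-1$ for blue pairs, and $\chi_{xy}=0$ otherwise, including when $x=y$. A pair of distinct vertices with $\chi_{xy}=0$ is \emph{blank}.

In the rest of this subsection, neighbors and degrees refer to the green graph. A vertex is \emph{full} if it and all its neighbors have degree $32$. A full vertex is a \emph{check} if it lies in a green clique of size $27$, and a \emph{bit} otherwise. If a check $x$ has exactly six neighboring bits and $x'$ is any check, let $B(x,x')$ be the product of $\chi_{yx'}$ over these six bits $y$.
\begin{itemize}
\item[(A4)] Every check has at most $6$ neighboring bits and at most $26$ neighboring checks. At most one bit has more than $8$ neighboring bits.
\item[(A5)] There is no $x$ with $B(x,x)=1$. For every $x'$ there are at most two $x$ with $B(x,x')=-1$.
\end{itemize}
A frame satisfying (A1)--(A5) is \emph{valid}. Let $\mathcal C$ be the class of $3$-graphs that have a valid frame.

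Suppose that (A1) and (A3) hold in $G$. If a vertex is full in a subgraph, then no green pair at it or at its neighbors has been lost. So checks and bits of the subgraph are checks and bits of $G$, and every nonzero value of $B$ in the subgraph is the same in $G$. It follows that validity passes to subgraphs. Also, an invalid frame is already invalid on a bounded set of vertices. For (A4) and (A5), take the labeled vertices and the green balls of radius two around the vertices involved.

The next lemma combines a branching argument, which also appears in~\cite[Lemma 2.4]{LL}, with the usual extension of a hypergraph~\cite{Kee}.

\begin{lemma}\label{lem:finite}
There is a finite family $\mathcal B$ of connected $3$-graphs, each with an edge, such that every member of $\mathcal C$ is $\mathcal B$-hom-free and $\pi(\mathcal B)=\sup_{G\in\mathcal C}L(G)$.
\end{lemma}

\begin{proof}
Let $G\notin\mathcal C$. We build a tree of frames of $G$, starting with the empty frame. At each node choose a bounded set on which its frame is invalid. Create a child for every way of giving an unused label to an unlabeled vertex of that set. The depth is less than $s$, so the union $W$ of the chosen sets has bounded size.

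Suppose that $G[W]$ has a valid frame, and take a deepest node whose frame it extends. The valid frame must label another vertex in the set chosen at this node. So it extends the frame of a child, a contradiction. Hence every $3$-graph outside $\mathcal C$ contains one of finitely many $3$-graphs $J\notin\mathcal C$.

For each such $J$ and each pair of its vertices, add a new vertex forming an edge with the pair. Let $\mathcal B$ consist of the resulting $3$-graphs. A homomorphism from one of them is injective on $J$, so members of $\mathcal C$ are $\mathcal B$-hom-free. Conversely, take an optimal weighting of a $\mathcal B$-hom-free $3$-graph with minimal support. All pairs of the support are covered by edges, so the support contains no $J$ and induces a member of $\mathcal C$.
\end{proof}

For nonnegative weights $p$ on $V$, put
\[
v=\sum_{x\in V}p_x,\quad Q=\sum_{x\in V}p_x^2,\quad g=\sum_{(x,y)\text{ green}}p_xp_y,\quad U=\sum_{(x,y)\text{ blank}}p_xp_y,\quad h_x=\sum_{y\in V}\chi_{xy}p_y ,
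\]
where the pairs are ordered.

\begin{lemma}\label{lem:rank}
There is an absolute constant $\eps_2\in(0,1)$, independent of $a$, $b$ and $s$, such that $g\le(32-\eps_2)(Q+U)$ for every valid frame and all weights.
\end{lemma}

\begin{proof}
Let $k$ be the number of vertices of $V$ that have degree less than $32$ or lie in a blank pair. We first show that $k\ge c|V|$ for an absolute constant $c\in(0,1)$.

Call a vertex good if its distance from these $k$ vertices is more than two. All but $O(k)$ vertices are good. A good vertex is full and has only full neighbors. Let $n_{\mathsf c}$ and $n_{\mathsf b}$ be the numbers of checks and bits. By (A4), every good bit has at least $24$ neighboring checks, with at most one exception. The exception can occur only if $n_{\mathsf b}\ge10$. Therefore
\[
6n_{\mathsf c}\ge24\cdot0.9\,n_{\mathsf b}-O(k).
\]

Every good check has exactly six neighboring bits, and $B(x,x')=\pm1$ for all good checks $x,x'$. Replace $-1$ by $1$ and $1$ by $0$. We get a square matrix over $\mathbb F_2$ whose rows are sums of vectors indexed by the bits, so its rank is at most $n_{\mathsf b}$. By (A5), it has no zero row, and each column has at most two ones. The supports of the columns in a basis of the column space cover all rows. Hence $n_{\mathsf c}\le2n_{\mathsf b}+O(k)$. The two inequalities give $n_{\mathsf b},n_{\mathsf c}=O(k)$, and so $|V|=O(k)$.

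Apply this to the subgraph induced by the labeled vertices and $V_r=\{x\in V:p_x^2>r\}$. We obtain
\[
c|V_r|\le 32|V_r|-\#\{\text{ordered green pairs in }V_r\}+\#\{\text{ordered blank pairs in }V_r\}.
\]
With sums over unordered green pairs, let
\[
\Delta=32Q-g=\sum_x(32-\deg x)p_x^2+\sum_{xy}(p_x-p_y)^2 .
\]
Integrating over $r>0$ and using the Cauchy--Schwarz inequality, as in the proof of Cheeger's inequality, gives
\[
cQ\le\sum_x(32-\deg x)p_x^2+\sum_{xy}|p_x^2-p_y^2|+U\le\Delta+8\sqrt{\Delta Q}+U .
\]
Thus $\Delta+U\ge\eps_2Q$ for $\eps_2=c^2/100$. That is, $g\le(32-\eps_2)Q+U$.
\end{proof}

\subsection{The Lagrangian of the class}

We now fix
\[
\eps=\min\{\eps_1,\eps_2\},\qquad b=\lceil3/\eps\rceil,\qquad a=32b-1,
\]
and take $s$ sufficiently large. In estimates involving $s$, the implied constants depend only on $a$ and $b$.

Let $z=(z_1,\dots,z_{s-1})$ be the weights of the labeled vertices, with $z_i=0$ for unused labels. Let $\rho$, $\beta$ and $\gamma$ be the total weights of the red, blue and green labels. Let $P(z,v)$ be six times the third elementary symmetric polynomial in $z_1,\dots,z_{s-1},v$. For $0\le\eta\le1/32$, define the cubic forms
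\begin{align*}
\Theta(z,v)&=P+3(\rho+\beta+\gamma)v^2+\tfrac{19}{20}v^3,\\
\Psi_\eta(z,v)&=P+\tfrac32(1-\eta)(\rho+\beta)v^2+96\eta\gamma v^2+\tfrac34(1-\eta)^2v^3 .
\end{align*}
For nonnegative arguments, $P\le\Psi_\eta\le\Theta$. Let $\lambda(\eta)$ be the maximum of $\Psi_\eta$ on the simplex $\sum z_i+v=1$. Equal weights give
\[
\lambda(\eta)\ge\lambda_*:=(s-1)(s-2)/s^2 .
\]
Let $\Omega$ be the set of points of the simplex where $\Theta\ge\lambda_*$. It contains the maximizers of every $\Psi_\eta$.

\begin{lemma}\label{lem:omega}
On $\Omega$, the weight $v$ and the weights of all red, blue and green labels are $1/s+O(s^{-3/2})$. Consequently, on $\Omega$ we have $0<v\le1/a$, $\rho+\beta\le1/2$, and
\begin{equation}\label{eq:window}
(32-\eps)\gamma\le\frac{\rho+\beta}2-v,\qquad 32\gamma>\frac{\rho+\beta+v}2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $z_s=v$, and let $I$ consist of $s$ and the $2a+b$ colored labels. Use~\eqref{eq:parts} with $t=s$ and $\lambda=0$, and drop the terms outside $I$, which are nonnegative. On $\Omega$ this gives
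\begin{equation}\label{eq:near}
\sum_{i\in I}\Big(z_i-\frac1s\Big)^2\Big(3-\frac4s-2z_i\Big)\le3(\rho+\beta+\gamma)v^2+\frac{19}{20}v^3 .
\end{equation}
Since $\rho+\beta+\gamma\le1-v$, it follows that $\sum_{i\in I\setminus\{s\}}z_i^2+v^3/20=O(1/s)$. So $\zeta=\max_{i\in I}|z_i-1/s|$ tends to zero as $s$ grows. Now~\eqref{eq:near} gives $\zeta^2=O(\zeta^3+s^{-3})$, and hence $\zeta=O(s^{-3/2})$. Finally, \eqref{eq:window} follows from $(32-\eps)b\le a-2$ and $32b=a+1$.
\end{proof}

We record three consequences. First, $\Theta\le1-v^3/20$ on the simplex, so Lemma~\ref{lem:omega} shows that the maximum $\lambda^*$ of $\Theta$ is less than $1$. Second,
\[
\Psi_\eta-\Psi_0=3\eta v^2\Big(32\gamma-\frac{\rho+\beta+v}2\Big)+\frac34\eta^2v^3 .
\]
Evaluating this at a maximizer of $\Psi_0$ gives a constant $c_0>0$ with
\begin{equation}\label{eq:gain}
\lambda(\eta)\ge\lambda(0)+c_0\eta .
\end{equation}
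Third, match the red labels with the blue ones, and replace the weights in each matched pair $i,i'$ by their mean. On the simplex, each replacement increases $\Psi_\eta$ by $\frac32(z_i-z_{i'})^2(1-z_i-z_{i'})$. So $\Psi_\eta$ has a maximizer with $\rho=\beta$. If $\rho+\beta\le1/2$, the total increase is at least $\frac3{4a}(\rho-\beta)^2$. Hence, on the simplex,
\begin{equation}\label{eq:sym}
\Psi_\eta+\tfrac34v(\rho-\beta)^2\le\lambda(\eta)\qquad\text{if } v\le1/a \text{ and } \rho+\beta\le1/2 .
\end{equation}

\begin{lemma}\label{lem:sound}
Every $G\in\mathcal C$ satisfies $L(G)\le\lambda(0)$.
\end{lemma}

\begin{proof}
Fix a valid frame, and suppose that $L(G,p)>\lambda(0)$ for a probability vector $p$. The edges with at most one vertex in $V$ contribute at most $P$. By (A1), those with two vertices in $V$ contribute at most
\begin{equation}\label{eq:two}
\tfrac32(\rho+\beta)(v^2-Q-U)+\tfrac32(\rho-\beta)\sum_xp_xh_x+3\gamma g ,
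\end{equation}
which is at most $3(\rho+\beta+\gamma)v^2$. By (A2), one of the $20$ triples in any sequence of six vertices of $V$ is not an edge. So the edges inside $V$ contribute at most $\frac{19}{20}v^3$. Thus $L(G,p)\le\Theta(z,v)$, and $(z,v)\in\Omega$.

For a better bound inside $V$ we count as in Goodman's theorem~\cite{Goo}. The function
\[
\omega(x,y,u)=\tfrac14\big(3-\chi_{xy}\chi_{xu}-\chi_{yx}\chi_{yu}-\chi_{ux}\chi_{uy}\big)
\]
takes values in $[0,1]$. If $\chi$ is nonzero on all three pairs, then $\omega=0$ when the three values agree and $\omega=1$ otherwise. The other ordered triples have total weight at most $3v(Q+U)$. Moreover,
\begin{equation}\label{eq:three}
\sum_{x,y,u\in V}\omega(x,y,u)\,p_xp_yp_u=\tfrac34v^3-\tfrac34\sum_xp_xh_x^2 .
\end{equation}
By (A2), the edges inside $V$ contribute at most \eqref{eq:three} plus $3v(Q+U)$. Adding the contributions and completing the square, we get
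\[
L(G,p)\le\Psi_0+\tfrac34v(\rho-\beta)^2-\tfrac34\sum_xp_x(h_x-\rho+\beta)^2+3\Big[\gamma g-\Big(\frac{\rho+\beta}2-v\Big)(Q+U)\Big].
\]
The square bracket is nonpositive by Lemma~\ref{lem:rank} and~\eqref{eq:window}. Now~\eqref{eq:sym} gives $L(G,p)\le\lambda(0)$, a contradiction.
\end{proof}

\subsection{A construction with a larger Lagrangian}\label{sec:GX}

For each sign matrix $X$ we define a $3$-graph $G_X$. It has all $s-1$ labeled vertices, its unlabeled vertices are $V=V(\Gamma)$, and its green graph is $\Gamma$. Every pair in $V$ is also red or blue. For signs $\alpha,\alpha'$, the pair $\mathsf b_j^\alpha\mathsf c_i^{\alpha'}$ has
\[
\chi=\alpha\alpha'X_{ji}.
\]
Each of the sets $\{\mathsf c_i^\pm\}\cup\{\infty\}$ and $\{\mathsf b_j^\pm\}\cup\{\infty\}$ has size of the form $4k+1$. Arrange it in a cycle, color the pairs at distance at most $k$ red, and color its other pairs blue. Then
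\begin{equation}\label{eq:balanced}
\sum_{y\in V}\chi_{xy}=0\qquad\text{for all $x\in V$ and all $X$.}
\end{equation}
The edges of $G_X$ are
\begin{itemize}
\item all triples with at most one vertex in $V$,
\item all triples formed by a pair in $V$ and a label of one of its colors, and
\item all triples in $V$ that contain both a red and a blue pair.
\end{itemize}

The checks are the vertices $\mathsf c_i^\pm$, and the other vertices of $V$ are bits. Conditions (A1)--(A4) hold for every $X$; for (A2) we use the Ramsey number $R(3,3)=6$. Since six is even,
\[
B(\mathsf c_i^\alpha,\mathsf c_{i'}^{\alpha'})=\prod_{j\in S_i}X_{ji'} .
\]
For a set $T$ of vertices, let $X[T]$ consist of the entries $X_{ji}$ such that $T$ meets both $\{\mathsf b_j^\pm\}$ and $\{\mathsf c_i^\pm\}$. It has at most $|T|$ entries in each column, and it determines $G_X[T]$. By the remarks after (A5),
\begin{equation}\label{eq:local}
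G_X[T]\in\mathcal C\quad\text{if all equations \eqref{eq:inverse} that use only entries of $X[T]$ hold.}
\end{equation}

Let $\eta=1/|V|$. We show that $L(G_X)=\lambda(\eta)$ for every $X$, by an argument that $\pE$ can follow. Regard the weights $z\ge0$ of the labeled vertices as constants and the weights $q=(q_x)_{x\in V}$ as variables. The quantities $v$, $Q$, $g$ and $h_x$ now refer to $q$. Call a function of $(q,X)$ \emph{certified} if it is a sum of terms
\[
q_{x_1}\cdots q_{x_k}\,r(q,X)^2 ,
\]
where $0\le k\le3$, and $r$ is affine in $q$ for fixed $X$ and affine in $X$ for fixed $q$.

\begin{lemma}\label{lem:cert}
For every fixed $z\ge0$, with $Z=\sum_iz_i$, the function
\[
\lambda(\eta)(Z+v)^3-L(G_X,(z,q))
\]
is certified. Moreover, there is a probability vector $p^*$ with $L(G_X,p^*)=\lambda(\eta)$ for all $X$.
\end{lemma}

\begin{proof}
Write $L=L(G_X,(z,q))$ and $Q_3=\sum_xq_x^3$. The edges with at most one vertex in $V$ contribute exactly $P$. Those with two contribute exactly~\eqref{eq:two} with $U=0$. We have $\omega=1/2$ if exactly two arguments coincide, and $\omega=3/4$ if all three do. So by~\eqref{eq:three}, the edges inside $V$ contribute
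\begin{equation}\label{eq:inside}
\tfrac34v^3-\tfrac34\sum_xq_xh_x^2-\tfrac34(2vQ-Q_3).
\end{equation}

This gives two certified upper bounds on $L$. The first is $\Theta$. Indeed, $2vQ-Q_3$ has nonnegative coefficients, and the indicator that a label and a pair do not form an edge is $0$, $1$ or $(1\pm X_{ji})/2$, which is its own square. Hence $\Theta-L$ is certified.

For the second bound, put $\xi_x=q_x-\eta v$, so that $\sum_x\xi_x=0$. Then
\[
Q=\eta v^2+\|\xi\|^2,\qquad g=32\eta v^2+\xi^TA\xi,\qquad Q_3=\eta^2v^3+\sum_x\xi_x^2(q_x+2\eta v).
\]
With $\Psi'=\Psi_\eta+\frac34v(\rho-\beta)^2$, we obtain the identity
\begin{equation}\label{eq:exact}
\Psi'-L=\frac34\sum_xq_x(h_x-\rho+\beta)^2+\frac34\sum_x\xi_x^2(2v-2\eta v-q_x)+3\Big(\frac{\rho+\beta}2\|\xi\|^2-\gamma\,\xi^TA\xi\Big).
\end{equation}
By~\eqref{eq:gap}, this is certified provided that $(32-\eps)\gamma\le(\rho+\beta)/2$.

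A polynomial in $v$ of degree at most three that is nonnegative on $[0,\infty)$ has the form $r_0+vr_1$, where $r_0$ and $r_1$ are sums of squares of affine functions. So it is certified. Therefore, if $\Theta(z,v)\le\lambda(\eta)(Z+v)^3$ for all $v\ge0$, the first bound proves the first assertion.

Otherwise, some $(z,v_0)$ is a positive multiple of a point of $\Omega$. Lemma~\ref{lem:omega} then gives $(32-\eps)\gamma\le(\rho+\beta)/2$ and $\rho+\beta+\gamma=O(Z/s)$. So the second bound applies, and it remains to check that $\Psi'(z,v)\le\lambda(\eta)(Z+v)^3$ for every $v\ge0$. Rescale so that $Z+v=1$. If $v\le1/a$, use~\eqref{eq:sym}. If $v>1/a$, then
\[
\Psi'\le1-3v^2+\tfrac{11}4v^3+O(1/s)\le1-\frac1{4a^2}+O(1/s)<\lambda_*.
\]

For the last assertion, take a maximizer of $\Psi_\eta$ with $\rho=\beta$, and spread $v$ evenly over $V$. Then $\xi=0$, and $h_x=0$ by~\eqref{eq:balanced}. So the right side of~\eqref{eq:exact} vanishes.
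\end{proof}

\subsection{A single forbidden $3$-graph}

Let $K_t[G]$ consist of $t$ disjoint copies of $G$, called \emph{parts}, together with all \emph{crossing} triples, that is, triples meeting three parts. With $t=5$, this is the shape of the construction for $F_{4^-,2}$ in~\cite{LV}. Reductions from a finite family to a single hypergraph are due to Li and Liu; see~\cite{LL} and the references there. We need one that works with this explicit construction, so we include a proof.

\begin{lemma}\label{lem:single}
Let $\mathcal B$ be a finite family of connected $3$-graphs, each with an edge. Suppose that $\pi(\mathcal B)\le\lambda$, where $1/3<\lambda<1$. For every sufficiently large $t$ there is a $3$-graph $F$ such that
\begin{itemize}
\item[(i)] $K_t[G]$ is $F$-hom-free whenever $G$ is $\mathcal B$-hom-free, and
\item[(ii)] $\pi(F)\le\big((t-1)(t-2)+\lambda\big)/t^2$.
\end{itemize}
\end{lemma}

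\begin{proof}
A \emph{move} turns an ordered edge into another one by changing at most one coordinate. Let $\ell=t^3+11$. A \emph{connector} from $(x_0,y_0,u_0)$ to $(x_\ell,y_\ell,u_\ell)$ has new vertices $x_i,y_i,u_i$ for $0<i<\ell$. Its edges are the triples $x_iy_ju_k$ whose indices differ pairwise by at most one. Any sequence of at most $\ell$ moves is a homomorphic image of a connector.

For every pair $E\subseteq[t+1]$, take a disjoint copy $F_E$ of a member of $\mathcal B$, using every member at least once. For every way of choosing one ordered edge $e_E$ in each $F_E$, do the following. Add a new \emph{core} $\{c_1,\dots,c_{t+1}\}$, and for each $E=\{i,j\}$ add a new vertex $c_E$ and a connector from $(c_i,c_j,c_E)$ to $e_E$. The resulting $3$-graph is $F$.

\medskip\noindent\emph{Proof of (i).}
Suppose that $F$ maps to $K_t[G]$. Each $F_E$ is connected and does not map to $G$, so it has an edge $e_E$ with a crossing image. In $K_t[G]$, an edge that shares two vertices with a crossing edge is crossing. So in the core belonging to this choice of edges, every pair is mapped to two different parts. This is impossible with $t+1$ vertices.

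\medskip\noindent\emph{Proof of (ii).}
Suppose that $G$ is $F$-hom-free and
\begin{equation}\label{eq:dense}
L(G)>1-\frac3t+\frac{2+\lambda}{t^2}.
\end{equation}
Take an optimal $p$, and delete the vertices of weight zero. Every vertex has degree $L(G)>1-3/t$.

\emph{Step 1: graphs without large cliques.}
Sample $\max\{9,\max_{J\in\mathcal B}v(J)\}$ vertices $k_1,k_2,\dots$ from $p$. For large $t$, the union bound and Markov's inequality give an outcome with two properties. The vertices form a complete $3$-graph $K$, and for random $x,y,u$, the triples $xk_2k_3$, $xyk_3$ and $xyu$ are all edges with probability at least $9/10$.

Let $H_i$ be the graph of pairs contained in an ordered edge that is at most $i$ moves from an ordered edge of $K$. These graphs increase with $i$, and
\begin{equation}\label{eq:spread}
\text{if one pair of an edge of $G$ is in $H_i$, then all three are in $H_{i+1}$.}
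\end{equation}
Any two ordered edges of $K$ are at most six moves apart. Hence $H_{\ell-6}$ has no clique of size $t+1$. Otherwise we could map every $F_E$ into $K$ and every core onto the clique.

Let $\Delta_i$ be the largest weight of the set of non-neighbors of a vertex in $H_i$, the vertex itself included. For any vertex $x_0$, the sequence $k_1k_2k_3$, $xk_2k_3$, $xyk_3$, $xyu$, $x_0yu$ consists of edges with probability at least $4/5$. So $\Delta_4\le1/5$. The sequence $\Delta_i$ is nonincreasing, so there is $i$ with $4\le i\le t^3+3$ and $\Delta_i-\Delta_{i+2}\le t^{-3}$. Put $H=H_{i+1}$ and $\Delta=\Delta_{i+1}$. Note that $i+2\le\ell-6$.

\emph{Step 2: $H$ is $t$-partite.}
Take a vertex $x$ whose set $M$ of non-neighbors in $H_{i+2}$ has weight $\Delta_{i+2}$. Let $M'$ be its set of neighbors in $H_i$. The vertices outside $M\cup M'$ have weight at most $t^{-3}$. Let $xyu$ be an edge with $y,u\in M\cup M'$. By~\eqref{eq:spread}, either $y,u\in M'$ and $yu\in H$, or $y,u\in M$ and $yu\notin H$.

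Let $\bar e(S,T)$ be the weight of the pairs in $S\times T$ that are not in $H$, including equal pairs, and let $W=V(G)$. The Motzkin--Straus theorem~\cite{MS} gives $\bar e(W,W)\ge1/t$. Estimating the degree of $x$, we get
\begin{align*}
L(G)&\le(1-p(M))^2-\bar e(W\setminus M,W\setminus M)+\bar e(M,M)+2t^{-3}\\
&=(1-p(M))^2-\bar e(W,W)+2\bar e(M,W)+2t^{-3}\\
&\le1-2\Delta+3\Delta^2-1/t+4t^{-3}.
\end{align*}
By~\eqref{eq:dense}, $2\Delta-3\Delta^2<2/t-(2+\lambda)/t^2+4t^{-3}$. The left side is increasing on $[0,1/3]$, and its value at $3/(3t-1)$ is $2/t-7/(3t^2)+O(t^{-3})$. Since $\lambda>1/3$ and $\Delta\le1/5$, we conclude that $\Delta<3/(3t-1)$.

Andr\'asfai, Erd\H os and S\'os~\cite{AES} proved that an $m$-vertex graph with no clique of size $t+1$ and with minimum degree above $\frac{3t-4}{3t-1}m$ is $t$-partite. Applying this to a large blow-up of $H$ with proportions close to $p$, we see that $H$ is $t$-partite.

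\emph{Step 3: the parts.}
Let the parts be $W_1,\dots,W_t$, with weights $m_1,\dots,m_t$. The non-neighbors outside $W_j$ of a vertex in $W_j$ have weight at most $\Delta-m_j$. These nonnegative numbers sum to $t\Delta-1<\Delta/3$. So every part has weight more than $2(t\Delta-1)$. Choosing one vertex in each other part greedily, we find that any two vertices of $W_j$ have a clique of size $t-1$ in their common $H$-neighborhood.

This has two consequences. First, no pair inside a part belongs to $H_{i+2}$. Second, $G[W_j]$ is $\mathcal B$-hom-free. Indeed, suppose that some $F_E$ maps to it. Map all other $F_{E'}$ into $K$. For each core, map the pair $E$ and the vertex $c_E$ onto the image of $e_E$, and map the other $t-1$ core vertices onto a clique as above. All other pairs of the core go to $H$, so the map extends to all connectors. This contradicts the choice of $G$.

\emph{Step 4: counting edges.}
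Let $\nu$ be the weight of the ordered pairs that join different parts and are not in $H$. Suppose that $xx'y$ is an edge with $x,x'$ in one part and $y$ in another. Then $xy\notin H$ by~\eqref{eq:spread}. So the edges meeting exactly two parts contribute at most $3\nu\Delta$ to $L(G)$.

On the other hand, if $xy\notin H$ and $xyu$ is an edge, then $xu\notin H_i$. Such vertices $u$ have weight at most $1/5$. So the ordered crossing triples that are not edges have weight at least $\nu(4/5-2\Delta)\ge3\nu\Delta$. Therefore
\[
L(G)\le6\sum_{j<j'<j''}m_jm_{j'}m_{j''}+\lambda\sum_jm_j^3 .
\]
By~\eqref{eq:parts}, this contradicts~\eqref{eq:dense}.
\end{proof}

\section{A feasible solution above the Tur\'an density}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal B$ be the family from Lemma~\ref{lem:finite}. By Lemma~\ref{lem:sound}, $\pi(\mathcal B)\le\lambda(0)$, and $1/3<\lambda_*\le\lambda(0)\le\lambda^*<1$. Fix a large $t\ge6/(1-\lambda^*)$, and let $F$ be given by Lemma~\ref{lem:single} with $\lambda=\lambda(0)$. None of these choices depends on $n$.

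For large $n$, put $N=9\cdot10^6n$ and $\eta=1/(60N+1)$, and take $\pE$ from Lemma~\ref{lem:pe} with $D=7n$. Let $G'_X=K_t[G_X]$. Give each part the weights $p^*/t$, and call this weighting $p$. For every $X$,
\[
L(G'_X,p)=\mu:=\frac{(t-1)(t-2)+\lambda(\eta)}{t^2}.
\]
Define
\[
y(H)=\pE\,\phi_{G'_X,p}(H).
\]
Then $y(e)=\mu$. By~\eqref{eq:gain} and Lemma~\ref{lem:single}(ii), $\mu\ge\pi(F)+c_0\eta/t^2\ge\pi(F)+c/n$ for a constant $c>0$. It remains to show that $y$ is feasible.

\medskip\noindent\emph{The support.}
Fix a sequence of $n$ vertices of $G'_X$. Let $T$ be the set of vertices of $G_X$ that occur in it, in any part. The $3$-graph induced by the sequence depends only on $X[T]$, and it has a homomorphism to $K_t[G_X[T]]$. Under the local distribution of $X[T]$, we have $G_X[T]\in\mathcal C$ with probability one, by~\eqref{eq:local}. By Lemmas~\ref{lem:finite} and~\ref{lem:single}(i), the induced $3$-graph is then $F$-free. Averaging over the sequences shows that $y$ is a probability distribution on $F$-free $3$-graphs with $n$ vertices.

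\medskip\noindent\emph{The constraints} (S).
For fixed roots $\theta$, the value $f(\theta)$ is a function of $X$ of degree at most $n$. Hence $y(\avg{f^2})=\mathbb E_\theta\,\pE f(\theta)^2\ge0$.

\medskip\noindent\emph{The constraints} (R).
Let $q$ be any weighting of $G'_X$. Let $q^j$ be its restriction to the $j$th part, let $m_j$ be the weight of that part, and let $m=\sum_jm_j$. The difference
\begin{equation}\label{eq:final}
\mu m^3-L(G'_X,q)
\end{equation}
is the sum of the terms $\lambda(\eta)m_j^3-L(G_X,q^j)$ and of the expression~\eqref{eq:parts} with $\lambda=\lambda(\eta)$. By Lemma~\ref{lem:cert} and the choice of $t$, it is certified whenever the weights of the labeled vertices in all parts are fixed. In particular it is nonnegative, so $p$ is an optimal weighting of $G'_X$ for every $X$. Thus every $\phi_{G'_X,p}$ satisfies the linear equations (R), and so does $y$.

\medskip\noindent\emph{The constraints} (I).
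Fix the roots $\theta$, and let $T$ be the set of vertices of $G_X$ that occur among them. It suffices to show, for each assignment $\alpha$ to $X[T]$ under which $\theta$ induces $\sigma$, that
\begin{equation}\label{eq:last}
\pE\Big[\big(1_\alpha f(\theta)\big)^2\big(\mu m^3-L(G'_X,q)\big)\Big]\ge0,\qquad\text{where } q_x=p_xw(\theta,x).
\end{equation}
Here we set $w(\theta,x)=0$ when $\theta$ does not induce $\sigma$.

If $x$ is a vertex of the frame of some part, then $w(\theta,x)$ is determined by $X[T]$. Because of the factor $1_\alpha$, we may treat these weights as constants. So~\eqref{eq:final} is certified as a function of $X$ and the remaining weights. Each remaining $q_x$ is a nonnegative function of at most $n$ entries in each column, and therefore both $q_x$ and $\sqrt{q_x}$ have degree at most $n$. After substitution, every term $q_{x_1}\cdots q_{x_k}r^2$ is the square of a function of degree at most $4n+1$. The function $1_\alpha f(\theta)$ has degree at most $2n$. So the expression in~\eqref{eq:last} is a sum of squares of functions of degree at most $7n$, and Lemma~\ref{lem:pe} applies.
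\end{proof}

\section{Conclusion}

We showed that the worst-case error of flag algebras for the Tur\'an density of a single $3$-graph is of order $1/n$, and that the constraints (R) and (I) do not change this. In our feasible solution every vertex has degree $\mu>\pi(F)$. So it also satisfies any lower bound on the minimum degree taken from a construction, even from an optimal one.

The $3$-graph $F$ is enormous, and we made no attempt to estimate its order or the constant $c$. The theorem says nothing about the small $3$-graphs studied in~\cite{LV}. It does show that a proof of a faster rate for them must use something specific to those problems.

Our construction stores the matrix $X$ in a red-blue coloring, which costs nothing because all balanced colorings have the same edge density. The codegree squared density distinguishes between such colorings, so the proof does not carry over. It would be interesting to know whether that density can also have an error of order $1/n$.

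\end{document}
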